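# The Probability of Integer Solutions for Routing and Wavelength Assignment in Random Ring Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Ozdaglar and Bertsekas observed that, with convex link costs having integer break points, the linear programming relaxation of routing and wavelength assignment gave an integer solution on every random ring they tested. We find the limiting probability of this event. Each node of an $n$-node ring, with fixed probability $p\in(0,1)$, requests a lightpath to a uniformly random destination. All links have the same cost, which interpolates a fixed convex function of relative load with positive slope and curvature at the mean load. The number of wavelengths exceeds the mean load by a fixed factor. As $n\to\infty$, the probability that the relaxation has no integer optimal solution converges to an explicit function of the elasticity of the marginal cost. The limit is the same with full wavelength conversion and with none, and it always lies strictly between $0$ and $1/30$. For quadratic cost and full conversion it is $0.83\%$, against $93\%$ without the break points. We obtain a related determinant formula for any fixed network in heavy traffic, assuming full conversion, ample wavelengths, and interpolated quadratic costs with random linear terms.

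*Index Terms*—Integrality, lightpath, linear programming, random traffic, ring network, zonotope.

## I. INTRODUCTION

Optical networks that use wavelength division multiplexing carry their traffic on lightpaths. To set up a lightpath, one chooses a route and reserves a wavelength on each of its links. Unless the nodes have converters, the wavelength must be the same throughout. Making these choices for a list of requests is the *routing and wavelength assignment* (RWA) problem. It is an integer program, and many practical methods for it begin with a linear programming (LP) relaxation.

Ozdaglar and Bertsekas [1], [2] proposed convex piecewise linear link costs with break points at the integers, and found that the relaxation then tends to have an integer optimum. They proved this for rings in which origins and destinations can be separated, and showed by example that it can fail on other rings. They also tested random rings with 8, 10, and 15 nodes, and obtained integer solutions every time. Christodoulopoulos, Manousakis, and Varvarigos [3] later combined such costs with random perturbations to make integer solutions more frequent.

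The related theory mostly concerns the worst case. Wilfong and Winkler [4] minimize the largest link load of a bidirected ring by rounding an LP solution. Schrijver, Seymour, and Winkler [5] bound the rounding loss for weighted demands on undirected rings. Debgupta, Skutella, and Warode [6] identify directed topologies on which fractional feasibility implies integer feasibility. Random instances have been studied by statistical mechanics for covering problems [7], and numerically for routing on random graphs [8]. To our knowledge, the probability of the event observed in [1] has not been determined.

In this paper, we compute its limit as the ring grows. The experiments might suggest that the failure probability tends to zero. The growing number of opportunities for a fractional configuration might suggest that it tends to one. Under the assumptions of Section II, neither is true: the limit is positive and less than $1/30$. The proof is in Section III. In Section IV, we give a formula of the same kind for arbitrary fixed networks, under a different model of cost and traffic.

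The key point is that only a few requests are close to indifference between their two routes, and their price differences are spread uniformly over a period of a lattice. The solution is integer on a zonotope within this period, so the answer is a ratio of volumes. We borrow the deletion argument of the cavity method [9], a discrete form of the Mecke formula [10], and the volume formula for zonotopes [11]. The connection between unimodularity and tiling by zonotopes goes back to [11], [12].

## II. LINEAR PROGRAMMING APPROACH

Consider a ring with nodes $0,\dots,n-1$, numbered clockwise. Each edge consists of two opposite fiber links. Let $L$ be the set of $2n$ links, each with a set $C$ of wavelengths. An origin–destination (OD) pair $w=(s,t)$ requests one lightpath from $s$ to $t$. Let $e_w^+$ and $e_w^-$ be the incidence vectors of its clockwise and counterclockwise paths. The vector $a_w=e_w^+-e_w^-$ has exactly $n$ nonzero entries.

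A routing sends a fraction $x_w$ of each request clockwise, and gives the link flows
$$f=\sum_w (e_w^-+x_wa_w).$$
With full wavelength conversion, the relaxed problem of [1] is
$$\text{minimize }\sum_{l\in L}D(f_l)\qquad\text{subject to } f_l\le |C|,\quad 0\le x_w\le 1. \tag{1}$$
In the *relaxed problem without conversion*, each path flow is further divided among the wavelengths, and each wavelength of each link carries at most one unit. The cost is the same.

### A. Traffic and Cost Model

We use the traffic model of [1, Section II-B], with destinations drawn uniformly.

*Assumption 1:* Independently, each node is an origin with fixed probability $p\in(0,1)$. Each origin chooses its destination uniformly among the other nodes.

Under minimum-hop routing, the mean link flow is $F+O(1)$, where $F=pn/8$.

*Assumption 2:* Up to a positive factor, $D$ is the linear interpolation of the values $\varphi(j/F)$ at the integers $j\geq 0$. Here $\varphi:[0,\infty)\to[0,\infty]$ is fixed, convex, nondecreasing, and twice continuously differentiable near $1$, with $\varphi'(1)>0$ and $\varphi''(1)>0$. Also, $|C|\ge(1+\gamma)F$ for a fixed $\gamma>0$.

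The elasticity of the marginal cost at the mean load is $\beta=\varphi''(1)/\varphi'(1)$. The *smooth problem* is (1) with $\varphi(f_l/F)$ in place of $D(f_l)$.

### B. Obtaining Integer Solutions

Let $I_0(y)=\sum_{j\ge0}(y/2)^{2j}/(j!)^2$ be the modified Bessel function. With $z=\sqrt{8\beta}$, define
$$Q(\beta)=\frac{z\sinh z+z^2+4\cosh z-4-4z\int_0^z I_0(y)\,dy}{(4+z^2)(1+\cosh z)}.$$

*Proposition 1:* Under Assumptions 1 and 2, the following hold as $n\to\infty$.

a) With probability tending to one, problem (1) has a unique optimal solution. The probability that this solution is not integer tends to $Q(\beta)$.

b) For all $\beta>0$ we have $0<Q(\beta)<1/30$. Furthermore, $Q(\beta)\sim4\beta^3/45$ as $\beta\to0$, and $Q(\beta)\sim(8\beta)^{-1/2}$ as $\beta\to\infty$.

c) The relaxed problem without conversion has an integer optimal solution with probability tending to $1-Q(\beta)$.

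d) The smooth problem has an integer optimal solution with probability tending to $8/[(4+z^2)(1+\cosh z)]$.

*Example 1:* The table gives the limiting probability that there is no integer optimum. The last two rows are delay-type costs at utilizations $0.5$ and $0.8$.

| $\varphi(y)$ | $\beta$ | Integer break points | Smooth cost |
|---|---|---|---|
| $y^2$ | 1 | 0.0083 | 0.930 |
| $y/(2-y)$ | 2 | 0.0176 | 0.986 |
| $y/(1.25-y)$ | 8 | 0.0305 | 0.9999 |

## III. INTEGER SOLUTION FOR RANDOM RING NETWORKS

In this section, we prove Proposition 1. We write $\lambda=4\beta$.

### A. Link Prices

Scale the cost so that $D$ interpolates $\tilde D(y)=F^2\varphi(y/F)/\varphi''(1)$, and let $m=\tilde D'$. Call $f$ *balanced* if $|f_l-F|\le3n^{0.9}$ for all $l$. In this range the capacity constraints are slack, and uniformly
$$m=(1+o(1))F/\beta,\qquad m'=1+o(1).$$
Hence every subgradient of $D$ at $f_l$ is within $1/2+o(1)$ of $m(f_l)$.

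For any ordered pair $w$ of distinct nodes, define the *field*
$$h_f(w)=a_w^\top m(f)/n,$$
where $m$ acts componentwise. The following facts hold uniformly for balanced $f$.

**(F1)** If the clockwise path of $w$ has $\ell$ links, then $h_f(w)=(p/\lambda)(\ell-n/2)+o(n)$. Thus a bounded field implies that $w$ is *nearly diametral*, meaning $\ell=n/2+o(n)$. Also, increasing $\ell$ by one, with the origin fixed, increases the field by $(1+o(1))p/\lambda$.

**(F2)** If $b$ has bounded entries, then $h_{f+b}(w)=h_f(w)+a_w^\top b/n+o(1)$.

**(F3)** A routing with flows $f$ is optimal if and only if there are subgradients $\pi_l\in\partial D(f_l)$ such that $x_w=0$ when $a_w^\top\pi>0$ and $x_w=1$ when $a_w^\top\pi<0$. All optimal routings then obey these two conditions for the same $\pi$. Moreover, $|a_w^\top\pi/n-h_f(w)|\le1/2+o(1)$.

For each feasible instance, fix an extreme point of the optimal set and call it the *selected solution*. Call an instance *regular* if it is feasible and every optimal solution has $|f_l-F|\le n^{0.8}$ for all $l$.

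*Proposition 2:*

a) The instance is regular with probability $1-o(1/n)$.

b) There is an event $\mathcal G$ of probability $1-o(1)$, on which the instance is regular, with the following property. Let $f$ be the flow of the selected solution. For a constant $A$ and a set $J$ of nodes, let $X$ count the OD pairs with origin in $J$ and $|h_f(w)|\le A$. Then $E[X1_{\mathcal G}]\le c_A|J|/n$, where $c_A$ does not depend on $J$ or $n$.

*Proof:* a) Let $f^0$ be the minimum-hop flow, with ties sent clockwise. By Hoeffding's inequality and a union bound, with probability $1-o(1/n)$ we have $|f^0_l-F|\le n^{2/3}$ for all $l$, and no node is the destination of more than $\log n$ requests. Put
$$D_0(y)=\tilde D(y)-\tilde D(F)-m(F)(y-F)\ge0.$$
Let $f$ be optimal. We have $\sum_l f_l\ge\sum_l f^0_l$, and $D\ge\tilde D$ with equality at the integers. Therefore
$$\sum_l D_0(f_l)\le\sum_l D_0(f^0_l)=O(n^{7/3}).$$
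Flows on consecutive links in the same direction differ by at most $\log n$. If some $|f_l-F|$ exceeded $n^{0.8}$, then $\Omega(n^{0.8}/\log n)$ links would deviate by at least $n^{0.8}/2$. The left side would then be $\Omega(n^{2.4}/\log n)$, a contradiction.

b) Let $\mathcal G$ be the event that the instance is regular and stays regular after deletion of any one OD pair. Deleting the request at a given node amounts to conditioning on an event of probability $1-p$. So a) and a union bound give $P(\mathcal G)=1-o(1)$.

Delete $w=(s,t)$, and let $\hat f$ be the new selected flow. Let $\pi,\hat\pi$ be the prices from (F3), let $b$ be the contribution of $w$ to $f$, and put $\Delta=f-\hat f$. The vectors $f-b$ and $\hat f$ route the same requests, on shortest paths for $\pi$ and $\hat\pi$ respectively. Hence
$$(\pi-\hat\pi)^\top(\Delta-b)\le0.$$
In the Euclidean norm, $\|b\|\le\sqrt n$ and $\|\pi-\hat\pi-\Delta\|\le\|\Delta\|/2+3\sqrt n$. It follows that
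$$\tfrac12\|\Delta\|^2\le\tfrac92\sqrt n\,\|\Delta\|+3n.$$
Thus $\|\Delta\|\le10\sqrt n$, and by Cauchy–Schwarz $|h_f(w)-h_{\hat f}(w)|\le20$.

Now $\hat f$ is independent of $t$. By (F1), only boundedly many $t$ satisfy $|h_{\hat f}(s,t)|\le A+20$. Each origin therefore contributes $O(1/n)$ to the expectation. Q.E.D.

### B. Shifting the Field

Identify node $s$ with the point $s/n$ of the circle $\mathbb T=\mathbb R/\mathbb Z$, and let $H_\alpha=(\alpha,\alpha+1/2)$. Let $\mathcal F$ be the set of functions
$$\psi(\alpha)=\int_{H_\alpha}\xi(u)\,du$$
with $\xi$ bounded and measurable.

Let $M>1/2$ and $\psi\in\mathcal F$. An *$(M,\psi)$-routing* is an integer routing whose flow $g$ satisfies $|g_l-F|\le n^{0.9}/M$ for all $l$, and whose *shifted field*
$$\eta(s,t)=h_g(s,t)+\psi(s/n)$$
is at most $-M$ on all OD pairs routed clockwise and at least $M$ on all others.

For a given $\psi$ there is at most one such routing, even if $M$ varies. Indeed, for two of them,
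$$\sum_w(x_w-\hat x_w)(\eta(w)-\hat\eta(w))=(g-\hat g)^\top(m(g)-m(\hat g))/n\ge0,$$
while every $w$ with $x_w\ne\hat x_w$ contributes a negative term. By (F3), an $(M,0)$-routing is the unique optimal solution of (1) when $n$ is large.

It suffices to show that every subsequence of values of $n$ has a further subsequence along which the limits in Proposition 1 hold. We may therefore assume that the probability that an $(M,0)$-routing exists converges for every rational $M>1/2$. These limits define a nonincreasing function $\rho(M)$, and convergence also holds at each continuity point of $\rho$.

For $\theta\in\mathbb T^k$, put $s_i=\lfloor n\theta_i\rfloor$. Let $P^\theta$ and $E^\theta$ denote conditioning on none of the $s_i$ being an origin. For any event $\mathcal E$,
$$P^\theta(\mathcal E)-P(\mathcal E)=E[1_{\mathcal E}\,\Xi_\theta],\qquad \Xi_\theta=dP^\theta/dP-1.$$
The $\Xi_\theta$ are bounded and centered, and two of them are independent unless their tuples share a node. So for any choice of signs, $\int\pm\Xi_\theta\,d\theta$ has variance $O(1/n)$. This gives
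$$\int|P^\theta(\mathcal E)-P(\mathcal E)|\,d\theta=O(n^{-1/2}).$$

Pass to a further subsequence. Then, for every $k$ and almost every $\theta$, the $P^\theta$-probability that an $(M,0)$-routing exists tends to $\rho(M)$ at all rational $M$, and hence at all continuity points. Call $\theta$ *generic* if it has this property and its components are distinct modulo $1/2$.

*Proposition 3:* Let $M$ be a continuity point of $\rho$, let $\theta$ be generic, and let $\psi\in\mathcal F$. For $U\subset\mathbb R^k$, let $N^\psi(U)$ count the tuples $(t_1,\dots,t_k)$ with $(\eta(s_i,t_i))_{i\le k}\in U$, where $\eta$ is the shifted field of the $(M,\psi)$-routing. Put $N^\psi(U)=0$ if there is no such routing. If $U$ is bounded and its boundary has measure zero, then
$$E^\theta[N^\psi(U)]\to\rho(M)(\lambda/p)^k\operatorname{vol}(U).$$

*Proof:* Let $\nu_n^\psi$ be the measure $U\mapsto E^\theta[N^\psi(U)]$. By (F1), $N^\psi(U)$ is bounded by a constant for each bounded $U$. Let $G\ge0$ be continuous with compact support.

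*Step 1: We show that $\nu_n^\psi(G)-\nu_n^0(G)\to0$.* The idea is to produce the shift $\psi$ by adding a few short requests, which hardly changes the distribution of the instance.

Choose a small $\epsilon>0$ such that $M\pm\epsilon$ are continuity points. Split the function $\xi$ defining $\psi$ into its positive and negative parts $\xi^+$ and $\xi^-$. Consider a clockwise flow $\xi^+(u)$ and a counterclockwise flow $\xi^-(u+1/2)$ at position $u$. Together they give a diametral pair with origin $\alpha$ the additional field
$$\int_{H_\alpha}\xi^+(u)\,du-\int_{\mathbb T\setminus H_\alpha}\xi^-(u+1/2)\,du=\psi(\alpha).$$

Cut $\mathbb T$ into $r\ge5$ equal cells. Within each cell, replace each of the two flows by a finite sum of indicators of subintervals having the same integral. This changes the field by $O(1/r)$.

For each subinterval, take small disjoint arcs $J$ and $J'$ around its start and end, in the direction of travel. Add an OD pair whose origin is uniform among the non-origins of $J$ other than the $s_i$, and whose destination is uniform in $J'$. Let $b$ be the flow of the added pairs on their short paths. If $r$ is large and the arcs are small, then for large $n$
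$$|a_w^\top b/n-\psi(s/n)|\le\epsilon/2 \tag{2}$$
for all nearly diametral $w=(s,t)$. The number of added pairs does not depend on $n$.

Adding one such pair changes $P^\theta$ by $o(1)$ in total variation. To see this, let $X$ be the number of OD pairs from $J$ to $J'$, and let $Y$ be the number of eligible non-origins in $J$. Apart from the negligible event that no eligible node exists, the likelihood ratio is
$$\frac{(1-p)(n-1)X}{p\,|J'|\,(Y+1)},$$
where $|J'|$ counts nodes. This tends to $1$ in probability by the law of large numbers. The same total variation bound therefore holds for all the additions together.

By (F1), (F2), and (2), an $(M,\psi)$-routing of the original instance extends to an $(M-\epsilon,0)$-routing of the enlarged one. Conversely, an $(M+\epsilon,0)$-routing of the enlarged instance uses the short paths for the added pairs, and restricts to an $(M,\psi)$-routing. In the latter case, the two shifted fields differ by at most $\epsilon$ on the pairs that contribute to $G$. Hence
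$$\limsup_n|\nu_n^\psi(G)-\nu_n^0(G)|\le c\,[\rho(M-\epsilon)-\rho(M+\epsilon)+\operatorname{osc}_\epsilon G],$$
where $\operatorname{osc}_\epsilon G$ is the modulus of continuity and $c$ does not depend on $\epsilon$. Let $\epsilon\to0$.

*Step 2: Every vague limit point $\nu$ of $\nu^0_n$ is translation invariant.* Fix $y\in\mathbb R^k$ and a small $\delta>0$. Let $\psi$ consist of a tent of height $y_i$ at $\theta_i$ and a tent of height $-y_i$ at $\theta_i+1/2$, for each $i$, all of width $\delta$. Then $\psi\in\mathcal F$, with $\xi=-\psi'/2$.

Apply Proposition 2b), noting that $P^\theta\le(1-p)^{-k}P$. Except with probability $O(\delta)+o(1)$, every OD pair with origin in the support of $\psi$ has $|h_f|>M+\|y\|_\infty$. In that case, an $(M,0)$-routing is also an $(M,\psi)$-routing, and its values at the pairs $(s_i,t_i)$ are shifted by $y+o(1)$. Thus
$$\nu_n^0(G(\cdot+y))\le\nu_n^\psi(G)+O(\delta)+o(1).$$
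Using Step 1 and letting $\delta\to0$, we obtain $\nu(G(\cdot+y))\le\nu(G)$. As this holds for all $G$ and $y$, equality follows.

*Step 3: We identify the limit.* By Step 2, $\nu$ is a multiple of Lebesgue measure. If an $(M,0)$-routing exists, then (F1) gives
$$N^0([-A,A]^k)=(2A\lambda/p+O(1))^k$$
for each fixed $A$ and large $n$. Letting $A\to\infty$ shows that the multiple is $\rho(M)(\lambda/p)^k$. Step 1 gives the same limit for $\nu_n^\psi$. Q.E.D.

### C. The Limiting Problem

We next consider $k$ diametral requests with origins $\theta_1,\dots,\theta_k$. Let $q$ be the linear interpolation of $y^2/2$ at the integers. Then $q$ is even, $\partial q(y)\subset y+[-1/2,1/2]$, and
$$q(y+j)=q(y)+jy+j^2/2\qquad\text{for integer } j. \tag{3}$$

Let $\chi(u)\in\{0,1\}^k$ have $i$th component $1$ when $u\in H_{\theta_i}$. Define
$$\Phi(x)=2\int_{\mathbb T}q(\chi(u)^\top x)\,du,\qquad K=2\int_{\mathbb T}\chi(u)\chi(u)^\top du,\qquad Z=\partial\Phi(0).$$
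Since $\chi$ takes finitely many values, $Z$ is a zonotope, that is, a finite sum of segments.

Let $V_k$ be the finite set of points of $[0,1]^k$ at which $a^\top x$ is an integer for $k$ linearly independent vectors $a\in\{0,\pm1\}^k$. For $v\in V_k$ and $M>1/2$, define the polytope
$$R_v=\{h\in[-M,M]^k \mid v\text{ minimizes }\Phi(x)+(h-Kv)^\top x\text{ over }[0,1]^k\}.$$

*Proposition 4:* We have
$$\sum_{v\in V_k}\operatorname{vol}(R_v)=\det(K+2MI),\qquad \sum_{v\in\{0,1\}^k}\operatorname{vol}(R_v)=\operatorname{vol}(Z+[-M,M]^k).$$

*Proof:* The set $Z_x=\partial\Phi(x)-Kx$ lies in $[-1/2,1/2]^k$, and by (3) it depends only on $x$ modulo $\mathbb Z^k$. Let
$$\Psi(x)=\Phi(x)+2M\sum_i q(x_i),\qquad x\in\mathbb R^k.$$
The subdifferentials of this superlinear convex function cover $\mathbb R^k$, and those at distinct points have disjoint interiors. By (3),
$$\partial\Psi(x+j)=\partial\Psi(x)+(K+2MI)j,\qquad j\in\mathbb Z^k.$$
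Only countably many distinct subdifferentials occur, and a full-dimensional one requires $x\in V_k+\mathbb Z^k$. Therefore
$$\sum_{x\in V_k\cap[0,1)^k}\operatorname{vol}(\partial\Psi(x))=\det(K+2MI). \tag{4}$$

Fix $x$ in this sum. The set $\partial\Psi(x)$ is a translate of $Z_x+B_x$, where $B_x$ is the box with side $[-M,M]$ in coordinates with $x_i=0$ and side $\{0\}$ in the others.

Let $v\in[0,1]^k$ be congruent to $x$. Put $\sigma_i=1$ if $v_i=0$, $\sigma_i=-1$ if $v_i=1$, and $\sigma_i=0$ otherwise. A point $h\in[-M,M]^k$ belongs to $R_v$ exactly when some $\zeta\in Z_x$ satisfies
$$\sigma_i(h_i+\zeta_i)\ge0\ \text{ if }\sigma_i\neq0,\qquad h_i+\zeta_i=0\ \text{ if }\sigma_i=0.$$
Since $|\zeta_i|\le1/2<M$, the map $h\mapsto M\sigma-h$ takes $R_v$ onto
$$\{y\in Z_x+B_x\mid \sigma_iy_i\ge0\text{ for all }i\}.$$
As $v$ varies, these pieces partition $Z_x+B_x$ up to a null set. Summing over $x$ and using (4) gives the first identity. The term $x=0$ gives the second. Q.E.D.

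### D. Ring Network With Full Wavelength Conversion

Fix a continuity point $M$ of $\rho$. When the selected solution has a balanced flow $f$, call an OD pair *marginal* if $|h_f(w)|<M$. By Proposition 2b), the number of marginal pairs is bounded in probability.

By (F3), all other pairs are routed integrally. If there are $k$ marginal pairs, their variables form a point of $V_k$. Otherwise the cost would be affine, hence constant, on a feasible segment centered at the selected solution, which is an extreme point.

*Proposition 5:* Fix $k\ge0$ and $v\in V_k$, and let $U$ be $\mathbb R^k$ or a closed orthant. Count the ordered lists $(w_1,\dots,w_k)$ that consist of all the marginal pairs and satisfy $(x_{w_i})=v$ and $(h_f(w_i))\in U$. The expected count tends to
$$\rho(M)\,\lambda^k\int_{\mathbb T^k}\operatorname{vol}(R_v\cap U)\,d\theta.$$
The limit is unchanged if we also require the optimal solution of (1) to be unique.

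*Proof:* By independence of the origins, the expected count equals
$$\Big(\frac{pn}{n-1}\Big)^k\int_{\mathbb T^k} E^\theta[N]\,d\theta. \tag{5}$$
Here $N$ is the number of tuples $(t_i)$ such that adding the pairs $w_i=(s_i,t_i)$ produces an instance with this list. We put $N=0$ if two of the $s_i$ coincide. Irregular instances contribute $o(1)$ to (5), so we may discard them in the upper bound.

Suppose the $w_i$ are nearly diametral and are routed according to $v$, while the other pairs have an integer routing with flow $g$ in the range considered in Section III-B. Define $\psi\in\mathcal F$ by
$$\psi(\alpha)=\sum_{i}(2v_i-1)\operatorname{length}(H_\alpha\cap H_{\theta_i}).$$
Let $\eta$ be the shifted field of $g$, and let $\bar\eta=(\eta(w_i))_i$. By (F2), the total flow $f$ satisfies
$$h_f(w)=\eta(w)+o(1) \tag{6}$$
wherever either side is bounded. Elsewhere both sides are large and have the same sign.

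Now let the variables $x$ of the $w_i$ vary, with $g$ fixed. We claim that the cost divided by $n$ is
$$\text{constant}+\Phi(x)+(\bar\eta-Kv)^\top x+r_n(x), \tag{7}$$
where the Lipschitz constant of $r_n$ on $[0,1]^k$ tends to zero.

To verify this, let $g^0=g+\sum_i e^-_{w_i}$. For $|y|\le k$, the slopes of $D(g^0_l+y)$ agree within $o(1)$ with those of $m(g^0_l)y+q(y)$. The linear terms give the coefficients
$$h_{g^0}(w_i)=h_g(w_i)-\tfrac12\sum_jK_{ij}+o(1)=(\bar\eta-Kv)_i+o(1).$$
At all but $o(n)$ edges, the increment $y$ at position $u$ is $\chi(u)^\top x$ on the clockwise link and $-\chi(u+1/2)^\top x$ on the counterclockwise link. Since $q$ is even, the terms $q(y)$ give $\Phi$.

Choose a small $\epsilon$ such that $M\pm\epsilon$ are continuity points.

*Upper bound.* Suppose $(t_i)$ is counted by $N$. By (6), the other pairs have an $(M-\epsilon,\psi)$-routing, and $\|\bar\eta\|_\infty\le M+o(1)$. This holds uniformly in $\theta$, so $N$ is bounded by a constant. Since $v$ minimizes (7), compactness shows that, for fixed $\theta$ and large $n$, the vector $\bar\eta$ is within $\epsilon$ of $R_v\cap U$. If that set is empty, no tuple is counted.

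*Lower bound.* Suppose the other pairs have an $(M+\epsilon,\psi)$-routing, and the ball of radius $\epsilon$ about $\bar\eta$ lies in $R_v\cap U$. Then $\Phi(x)+(\bar\eta-Kv)^\top x$ exceeds its value at $v$ by at least $\epsilon\|x-v\|$ on the cube. So $v$ is the unique minimizer of (7) for large $n$.

Take link subgradients $\pi$ that certify this minimum. By (6) and (F3), they also strictly favor the current path of every other pair. The combined routing is therefore the unique optimal solution of (1). By (6), its marginal pairs are exactly the $w_i$, and their fields lie in $U$.

For generic $\theta$, apply Proposition 3 to both bounds and let $\epsilon\to0$. The upper and lower limits both become $\rho(M)(\lambda/p)^k\operatorname{vol}(R_v\cap U)$. Dominated convergence for the upper bound and Fatou's lemma for the lower bound, applied to (5), complete the proof. Q.E.D.

We now sum these limits. Define
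$$\Gamma_1=\sum_{k\ge0}\frac{\lambda^k}{k!}\int_{\mathbb T^k}\operatorname{vol}(Z)\,d\theta,\qquad \Gamma_2=\sum_{k\ge0}\frac{\lambda^k}{k!}\int_{\mathbb T^k}\det K\,d\theta,$$
where the terms $k=0$ equal $1$. For $S\subset\{1,\dots,k\}$, let $K_S$ and $Z_S$ be the matrix and zonotope belonging to $(\theta_i)_{i\in S}$. Then
$$\det(K+2MI)=\sum_S(2M)^{k-|S|}\det K_S,$$
$$\operatorname{vol}(Z+[-M,M]^k)=\sum_S(2M)^{k-|S|}\operatorname{vol}(Z_S).$$

Divide the limit in Proposition 5 by $k!$, and sum over $v$ and $k$. The sum over $k$ commutes with the limit because the number of marginal pairs is bounded in probability. Proposition 4 gives
$$1=\rho(M)e^{2M\lambda}\,\Gamma_2.$$
The same sum is obtained when uniqueness is required, so the optimum is unique with probability tending to one. Summing only over integer $v$ gives
$$P(\text{the optimal solution is integer})\to\rho(M)e^{2M\lambda}\,\Gamma_1=\Gamma_1/\Gamma_2. \tag{8}$$

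Consider next the smooth problem. An integer optimum of that problem is also optimal for (1), because $D\ge\tilde D$ with equality at the integers. A balanced integer routing is optimal for the smooth problem exactly when $h_f\le0$ on its clockwise pairs and $h_f\ge0$ on the others.

We therefore apply Proposition 5 to each integer $v$, with $U$ the corresponding orthant. Since $0\in Z$, the set $R_v\cap U$ is a cube of volume $M^k$. Hence
$$P(\text{the smooth problem has an integer optimum})\to\rho(M)e^{2M\lambda}=1/\Gamma_2. \tag{9}$$
Neither limit depends on the subsequence.

### E. Evaluating the Limit

*Proposition 6:* With $z^2=2\lambda=8\beta$,
$$8\Gamma_1=8+z^2\cosh z-z\sinh z+4z\int_0^zI_0(y)\,dy,\qquad 8\Gamma_2=(4+z^2)(1+\cosh z).$$
Furthermore, $0<1-\Gamma_1/\Gamma_2<1/30$.

*Proof:* The volume of a zonotope $\sum_j[-1/2,1/2]g_j\subset\mathbb R^k$ is the sum of $|\det(g_{j_1},\dots,g_{j_k})|$ over all $k$-subsets of its generators [11].

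Let $\theta_1,\dots,\theta_k,u_1,\dots,u_k$ be independent and uniform on $\mathbb T$, and let $B_{ji}$ be the indicator of $u_j\in H_{\theta_i}$. The volume formula and the Cauchy–Binet formula give
$$\Gamma_1=\sum_k\frac{z^{2k}}{(k!)^2}E|\det B|,\qquad\Gamma_2=\sum_k\frac{z^{2k}}{(k!)^2}E(\det B)^2. \tag{10}$$

Write $\theta_i=\hat\theta_i+(1-\sigma_i)/4$ and $u_j=\hat u_j+(1-\tau_j)/4$, with $\hat\theta_i,\hat u_j\in[0,1/2)$ and independent uniform signs $\sigma_i,\tau_j$. With $G_{ji}=\operatorname{sign}(\hat u_j-\hat\theta_i)$, we have $2B_{ji}-1=\tau_j\sigma_iG_{ji}$. Hence
$$|\det B|=2^{-k}|\det(G+\tau\sigma^\top)|.$$

The order of the points $\hat\theta_i,\hat u_j$ gives one of $\binom{2k}{k}$ equally likely words in two letters. Read cyclically, let this word have $r$ runs of each letter. Points in the same run give rows or columns of $G$ that are equal up to sign. Thus $\operatorname{rank}G\le r$, and $\det B=0$ if $r\le k-2$. Two cases remain.

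1) *The case $r=k-1$.* There are $2k(k-1)$ such words. Each has one pair of columns and one pair of rows of $G$ that agree up to sign. Combining the two columns of $G+\tau\sigma^\top$ produces $0$ or $\pm2\tau$, with equal probabilities. In the second case, use this column to remove $\tau\sigma^\top$ from the other columns. Combining the two rows then produces a row with a single possibly nonzero entry, which is $0$ or $\pm4$ with equal probabilities. The remaining sign matrix belongs to an alternating word and has determinant $\pm2^{k-2}$, as in case 2). So $|\det B|$ is $1$ with probability $1/4$ and is $0$ otherwise.

2) *The case $r=k$.* There are two such words, and by transposition they give the same distribution. Take $G_{ji}=1$ for $j\ge i$ and $G_{ji}=-1$ otherwise. Subtracting consecutive rows gives $|\det G|=2^{k-1}$ and
$$(G^{-1}\tau)_j=(\tau_j-\tau_{j-1})/2,\qquad\tau_0=-\tau_k.$$
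Therefore $|\det B|=|1+Y|/2$, where
$$Y=\tfrac12\sum_{j=1}^k(\sigma_j\tau_j-\sigma_j\tau_{j-1}).$$
The $2k$ signs in this sum are uniform subject to having product $(-1)^{k+1}$. So $Y$ is odd, with
$$P(Y=y)=2\cdot4^{-k}\binom{2k}{k+y}\qquad\text{for odd } y.$$
By symmetry, $E|1+Y|=E|Y|$. Summing the identity
$$y\binom{2k}{k+y}=k\binom{2k-2}{k+y-2}-k\binom{2k-2}{k+y}$$
over positive odd $y$ gives $E|Y|=kb_{k-1}$, where $b_j=4^{-j}\binom{2j}{j}$. For $k\ge2$ the signs are pairwise independent, so $EY^2=k/2$.

Let $d_k$ and $c_k$ be the coefficients of $z^{2k}/(2k)!$ in $\Gamma_1$ and $\Gamma_2$. By (10), they are the sums over all words of the conditional expectations just computed. Thus $c_0=d_0=c_1=d_1=1$, and for $k\ge2$,
$$d_k=kb_{k-1}+\frac{k(k-1)}2,\qquad c_k=\frac{k+2}4+\frac{k(k-1)}2.$$
These are the Taylor coefficients of the stated functions.

Since $\det B$ is an integer, $c_k\ge d_k$. The ratio $(c_k-d_k)/c_k$ is zero for $k\le2$. For $k=3,4,5,6$ it equals
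$$\frac1{34},\qquad\frac1{30},\qquad\frac{49}{1504},\qquad\frac{67}{2176},$$
all at most $1/30$. The sequence $kb_{k-1}$ is nondecreasing, so for $k\ge7$ it is at least $7b_6>63/40$. For these $k$,
$$4\,[c_k-30(c_k-d_k)]\ge2k^2-31k+131>0.$$
Hence $0<\Gamma_2-\Gamma_1<\Gamma_2/30$. Q.E.D.

Equations (8) and (9), together with Proposition 6, prove parts a) and d) of Proposition 1 and the bounds in b). As $z\to0$, we have $\Gamma_2-\Gamma_1\sim z^6/5760$ and $\Gamma_2\to1$. As $z\to\infty$, we have $\int_0^zI_0=o(e^z)$, so $Q\sim1/z$. This completes b).

### F. Ring Network With No Wavelength Conversion

Summing over wavelengths turns a solution of the relaxed problem without conversion into a solution of (1). Conversely, spreading each path flow evenly over the wavelengths turns a solution of (1) into one without conversion. The two problems therefore have the same optimal value, and Proposition 1c) is a consequence of the following.

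*Proposition 7:* With probability tending to one, every integer optimal solution of (1) admits a wavelength assignment with no conversion.

*Proof:* The two directions use different fibers, so consider the clockwise paths. In a regular instance, (F1) and (F3) show that they have at most $n/2+o(n)$ links.

Divide the ring into $2r$ sectors of nearly equal size, where $r$ is a large constant. A path has class $(i,a)$ if it starts in sector $i$ and visits $a$ sectors. By the law of large numbers, with probability tending to one, each class with $a<r$ has at most $N=(1+o(1))pn/(4r^2)$ members, and at most $3n/r$ paths have $a\ge r$. Give each of the latter its own wavelength.

For each $i$ and each $1\le a\le r-1$, the four classes
$$(i,a),\quad(i+a,\,r-a),\quad(i+r,\,a),\quad(i+r+a,\,r-a)$$
occupy disjoint sectors and can share wavelengths. Give this quadruple $\lceil N/4\rceil$ wavelengths. Each class occurs in four of the $2r(r-1)$ indexed quadruples, so every path receives a wavelength. The total is at most $(1+o(1))F+3n/r$, which is below $|C|$ for large $r$. Q.E.D.

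## IV. ARBITRARY NETWORK TOPOLOGIES

The ratio in (8) and (10) compares absolute determinants with squared determinants. We now show that such a ratio also governs a fixed network in heavy traffic.

Fix a network with full wavelength conversion. Each OD pair $w$ has a nonempty finite set of allowed paths and requests $Nr_w$ lightpaths, where $r_w$ is a fixed positive integer. There are enough wavelengths for every routing to be feasible. The cost of link $l$ is
$$D_l(f_l)=c_l\,q(f_l)+N\mu_lf_l,$$
where $c_l>0$ is fixed and the random vector $\mu$ has a density on $(0,\infty)^L$. Write $c$ for the diagonal matrix of the $c_l$.

Let $X$ be the polytope of link flows for the traffic $(r_w)$. Let $f^*$ minimize $f^\top cf/2+\mu^\top f$ over $X$, and put $\pi^*=cf^*+\mu$. Consider the lattice generated by the differences of incidence vectors of $\pi^*$-shortest paths of the same OD pair. Let the $k$ columns of $A$ be a basis of this lattice, and define
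$$\kappa(\mu)=\frac{\sum_T c_T\,|\det A_T|}{\sum_T c_T\,(\det A_T)^2}.$$
Here $T$ ranges over the sets of $k$ links, $A_T$ is the corresponding square submatrix, and $c_T=\prod_{l\in T}c_l$. We put $\kappa=1$ if $k=0$. Note that $\kappa=1$ exactly when every $\det A_T$ is $0$ or $\pm1$.

*Proposition 8:* In this model, as $N\to\infty$, the probability that the relaxed problem has an integer optimal solution tends to $E[\kappa(\mu)]$.

*Proof:* For almost every $\mu$, there is a face $Y$ of $X$ with $f^*$ in its relative interior and $-\pi^*$ in the relative interior of its normal cone. For each $Y$, these conditions define an open set of $\mu$ on which the shortest paths, and hence $A$, are fixed. Condition on one such set.

The face $Y$ is the sum of the convex hulls of the shortest paths, weighted by the $r_w$. So $f^*$ is the flow of a routing that is positive on all of these paths. Let $f^0$ be the flow of an integer routing of $(r_w)$ on these paths.

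Minimize the cost over the affine space $Nf^0+A\mathbb R^k$, extending $D_l$ to all of $\mathbb R$ by its formula. Since $|q(y)-y^2/2|\le1/8$, all minimizers are within $O(1)$ of $Nf^*$. For large $N$, each is therefore the flow of a routing on the $\pi^*$-shortest paths.

If a minimizer lies in $Nf^0+A\mathbb Z^k$, this routing can be taken to be integer. Indeed, round $N$ times the positive routing to an integer routing, and correct the resulting bounded lattice error by boundedly many path exchanges.

A minimizer has a subgradient $\pi=N\pi^*+O(1)$ with $A^\top\pi=0$. For large $N$, the shortest paths for $\pi$ are thus exactly those for $\pi^*$. It follows that the optimal routings are precisely the routings on these paths whose flows are the above minimizers.

By (3), an integer optimum therefore exists if and only if
$$-NA^\top(cf^0+\mu)\in Z_A+A^\top cA\,\mathbb Z^k,\qquad Z_A=\sum_l c_l\,[-1/2,1/2]\,A_l^\top, \tag{11}$$
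where $A_l$ is row $l$ of $A$. The translates of $Z_A$ in (11) are subdifferentials of one convex function at distinct points, so their interiors are disjoint.

Since $A^\top\mu$ has a density, the Riemann–Lebesgue lemma shows that the left side of (11) becomes uniformly distributed modulo the lattice $A^\top cA\,\mathbb Z^k$. The probability of (11) tends to $\operatorname{vol}(Z_A)/\det(A^\top cA)$. This equals $\kappa$ by the zonotope volume formula and Cauchy–Binet. For each $\mu$ the equivalence with (11) holds for all large $N$, so dominated convergence and summation over the faces complete the proof. Q.E.D.

*Example 2:* Take a three-node ring with OD pairs $(i,i+2)$, and let $r_w=c_l=1$. Let $\mu_l$ be close to $1$ on clockwise links and close to $7/2$ on counterclockwise links. Then $f^*$ splits all three pairs. The rows of $A$ are $(1,1,0)$, $(0,1,1)$, $(1,0,1)$, and the three negative unit vectors. Sixteen of its maximal minors are $\pm1$, one is $\pm2$, and the others vanish. Hence $\kappa=18/20$.

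For a chain of $j$ such rings joined at nodes, each with its own traffic, $A$ is block diagonal and the limit is $(9/10)^j$. Thus, in this model, the probability of an integer solution has no positive lower bound valid for all topologies.

## V. CONCLUSION AND EXTENSIONS

We have determined the limiting probability that the relaxation of [1] has an integer optimum on random rings satisfying Assumptions 1 and 2. Failures persist as the ring grows, but their limiting probability is below $1/30$, with full wavelength conversion or with none. The comparison with smooth costs measures how much of this is due to the integer break points. For fixed networks in the heavy-traffic model of Section IV, the corresponding limit is also a ratio of sums of minors.

Our results are asymptotic. We have not proved a rate of convergence, so they do not give the failure probabilities for the small rings tested in [1]. Such a rate, and a corresponding law for growing mesh networks, remain open.

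## REFERENCES

[1] A. E. Ozdaglar and D. P. Bertsekas, "Routing and wavelength assignment in optical networks," *IEEE/ACM Trans. Networking*, vol. 11, pp. 259–272, 2003.

[2] A. E. Ozdaglar and D. P. Bertsekas, "Optimal solution of integer multicommodity flow problems with application in optical networks," in *Proc. Symp. Global Optimization*, Santorini, Greece, 2003.

[3] K. Christodoulopoulos, K. Manousakis, and E. Varvarigos, "Offline routing and wavelength assignment in transparent WDM networks," *IEEE/ACM Trans. Networking*, vol. 18, pp. 1557–1570, 2010.

[4] G. Wilfong and P. Winkler, "Ring routing and wavelength translation," in *Proc. Symp. Discrete Algorithms*, 1998, pp. 333–341.

[5] A. Schrijver, P. Seymour, and P. Winkler, "The ring loading problem," *SIAM J. Discrete Math.*, vol. 11, pp. 1–14, 1998.

[6] S. Debgupta, M. Skutella, and P. Warode, "Cut conditions, integrality, and obstructions for directed multiflows," arXiv:2611.12330, 2026.

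[7] S. Takabe and K. Hukushima, "Statistical-mechanical analysis of linear programming relaxation for combinatorial optimization problems," arXiv:1601.04273, 2016.

[8] R. Harfouche, G. Piccioli, and L. Zdeborová, "Integer traffic assignment problem: Algorithms and insights on random graphs," arXiv:2405.10763, 2024.

[9] M. Mézard, G. Parisi, and M. A. Virasoro, *Spin Glass Theory and Beyond.* Singapore: World Scientific, 1987.

[10] G. Last and M. Penrose, *Lectures on the Poisson Process.* Cambridge, U.K.: Cambridge Univ. Press, 2017.

[11] G. C. Shephard, "Combinatorial properties of associated zonotopes," *Canad. J. Math.*, vol. 26, pp. 302–321, 1974.

[12] P. McMullen, "Space tiling zonotopes," *Mathematika*, vol. 22, pp. 202–211, 1975.
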